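# A CONVOLUTION THEOREM FOR ORDERED ERGODIC FIELDS AND THE LIMIT LAW OF THE WAVELET ESTIMATOR UNDER STATIONARY NSD ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let two stationary, ergodic, square integrable random fields be comparable in the supermodular or directionally convex order, with summable covariance differences. We prove that their normalized sums differ asymptotically by an independent normal variable, so that the central limit theorem holds for both or for neither. We deduce that every strictly stationary negatively superadditive dependent (NSD) sequence with finite variance satisfies the invariance principle. The limiting variance may be random, and it is constant in the ergodic case. When it is almost surely positive, the studentized, undersmoothed wavelet estimator of a Lipschitz regression function is asymptotically standard normal at interior points of a regular design. We also show that the central limit theorem can fail for bounded stationary ergodic sequences that are only negatively orthant dependent.

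*Mathematics subject classification (2020):* 60F05, 60E15, 60G10, 62G08.

*Keywords and phrases:* Negatively superadditive dependence, supermodular order, central limit theorem, invariance principle, wavelet estimator.

## 1. Introduction

We study the fixed design regression model

$$Y_{ni}=g(t_{ni})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

in which $g$ is an unknown function on $[0,1]$, the points $0\le t_{n1}\le\dots\le t_{nn}\le1$ are known, and the errors $\varepsilon_i$ have mean zero. Given a scaling function $\phi$ and a resolution level $m=m(n)$, put

$$E_m(t,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^ms-k).$$

The wavelet estimator of $g$ is

$$g_n(t)=\sum_{i=1}^n w_{ni}Y_{ni},\qquad w_{ni}=\int_{A_{ni}}E_m(t,s)\,ds, \tag{1.2}$$

where $A_{ni}=[s_{n(i-1)},s_{ni}]$, $s_{n0}=0$, $s_{nn}=1$, and $s_{ni}=(t_{ni}+t_{n(i+1)})/2$ for $0<i<n$.

Antoniadis et al. (1994) studied (1.2) for independent errors, and Li et al. (2011) gave normal approximations for linear process errors. Liang and Jing (2005) treated general weighted estimators under negatively associated (NA) errors. We are concerned with the following larger class.

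DEFINITION 1.1. (Hu 2000) A function $f$ on $\mathbb R^n$ is *superadditive*, or supermodular, if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$ for all $x,y$. A sequence $\{X_i\}$ is *negatively superadditive dependent* (NSD) if

$$\mathrm Ef(X_1,\dots,X_n)\le \mathrm Ef(X_1^*,\dots,X_n^*)$$

for every $n$ and every superadditive $f$ for which both sides exist. Here the $X_i^*$ are independent and $X_i^*$ has the law of $X_i$.

Christofides and Vaggelatou (2004) showed that NA implies NSD. In turn, NSD implies *negative orthant dependence* (NOD), which asks for the inequality above only when $f$ is the indicator of an upper or a lower orthant. Hu (2000) proved maximal inequalities for NSD variables. Wang et al. (2014) and Shen et al. (2015) obtained complete consistency of weighted regression estimators, and Yu et al. (2019) studied the risk of wavelet thresholding. Ding and Jiang (2023), the starting point of this article, proved complete and strong consistency of (1.2) under NSD errors.

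Confidence intervals require a limit law, and here NSD differs from NA. The central limit theorem of Newman (1984) and the invariance principle of Shao (2000) for NA sequences rest on the asymptotic independence of block sums. Block sums of an NSD sequence need not be NSD, nor asymptotically independent. A central limit theorem for NSD variables is stated in Yu et al. (2017), in a framework of moment and covariance conditions. Section 5 shows, however, that finite moments and decay of covariances cannot by themselves give a normal limit.

We determine the limit law for all strictly stationary NSD sequences with finite variance. It comes from a general theorem in which neither of the two processes being compared need be independent.

DEFINITION 1.2. Let $\mathcal C$ be the set of real $C^2$ functions of finitely many coordinates of $x\in\mathbb R^{\mathbb Z^d}$ whose second derivatives $\partial_{jk}f$ are bounded. For square integrable fields $X$ and $Z$ indexed by $\mathbb Z^d$, write $X\preceq Z$ if $\mathrm Ef(X)\le \mathrm Ef(Z)$ for every $f\in\mathcal C$ with $\partial_{jk}f\ge0$ for all $j,k$.

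Both the supermodular order and the directionally convex order (see Müller and Stoyan 2002) imply $\preceq$. In particular, a square integrable NSD sequence satisfies $X\preceq X^*$.

Applied directly to a sum, $X\preceq Z$ gives only an inequality for convex functions. We show that for stationary ergodic fields with summable covariance differences it gives an asymptotic identity: the larger normalized sum is distributed as the smaller one plus an independent normal variable. We also show that the order passes to ergodic components when one of the two fields is ergodic.

Two classical ideas enter the proof. From Newman (1980, 1984) we take the domination of a complex test function by a real one to which a dependence inequality applies. From McLeish (1974) we take the compensation of a characteristic function by an empirical variance. The new step is to build the dominating function from cutoffs of two quadratic forms, whose expectations the ergodic theorem makes negligible.

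The closest recent work known to us is the preprint [16]. It proves Newman's conjectured invariance principle for demimartingales with stationary ergodic increments, and it also treats a quadratic term by the ergodic theorem. Its hypothesis is one of positive dependence, which excludes stationary NSD sequences with a nonzero correlation.

Section 2 lists the assumptions and results. Section 3 collects lemmas, Section 4 proves the theorems, and Section 5 gives an example.

Throughout, $C$ and $c$ are positive constants that may change from line to line, $I(\cdot)$ is an indicator, and $\Rightarrow$ denotes convergence in distribution. The variable $\mathcal N$ is standard normal and independent of everything else. Normal laws may be degenerate. "Stationary" means strictly stationary, and stationary sequences are extended to $\mathbb Z$. The shift by $l$ is $\vartheta^l$, and $\mathcal I$ is the invariant $\sigma$-field of the field in question. "Mixing" has its ergodic-theoretic meaning: $\mathrm{Cov}(f(X),f(\vartheta^lX))\to0$ as $|l|\to\infty$ for each bounded measurable $f$.

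## 2. Assumptions and main results

For a field $X$ and finitely supported real weights $(a_{nj})_{j\in\mathbb Z^d}$, put $S_n(X)=\sum_ja_{nj}X_j$. We use two conditions on the weights:

(B1) $\sum_ja_{nj}^2=1$ and $\max_j|a_{nj}|\to0$;

(B2) $\sum_j(a_{n,j+l}-a_{nj})^2\to0$ for every $l\in\mathbb Z^d$.

For model (1.1) we use the following:

(A1) $g$ is Lipschitz on $[0,1]$;

(A2) $\phi$ is Lipschitz, $|\phi(x)|\le C(1+|x|)^{-4}$, and $\sum_k\phi(x-k)=1$ for all $x$;

(A3) $c/n\le|A_{ni}|\le C/n$ for all $i$, $2^m/n\to0$, and $n2^{-3m}\to0$;

(A4) $\max_{2\le i\le n-2}\big||A_{n(i+1)}|-|A_{ni}|\big|=o(1/n)$.

REMARK 2.1. Normalized sums over growing cubes satisfy (B1) and (B2). Equally spaced points satisfy the design conditions in (A3) and (A4). The condition $n2^{-3m}\to0$ is undersmoothing, which makes the bias negligible.

The first result is the convolution theorem.

THEOREM 2.1. *Let $X$ and $Z$ be stationary ergodic fields on $\mathbb Z^d$ with zero mean and finite variance. Suppose that $X\preceq Z$ and*

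$$\Delta:=\sum_{l\in\mathbb Z^d}(\mathrm EZ_0Z_l-\mathrm EX_0X_l)<\infty.$$

*(i) Under* (B1) *and* (B2), *for every real $\theta$,*

$$\mathrm Ee^{\mathrm i\theta S_n(Z)}-e^{-\theta^2\Delta/2}\,\mathrm Ee^{\mathrm i\theta S_n(X)}\to0. \tag{2.1}$$

*Hence $S_n(X)$ converges in distribution if and only if $S_n(Z)$ does, and the limit laws then satisfy $\mu_Z=\mu_X*N(0,\Delta)$. One of them is normal if and only if the other is.*

*(ii) If both fields are mixing, then (2.1) holds under* (B1) *alone, with $\Delta$ replaced by $\Delta_n=\mathrm{Var}\,S_n(Z)-\mathrm{Var}\,S_n(X)$.*

The terms of $\Delta$ are nonnegative, and $\Delta<\infty$ is automatic if $Z$ has absolutely summable covariances (Lemma 3.2). When one field is i.i.d., the other need not be ergodic.

THEOREM 2.2. *Let $X$ be a stationary field and $\xi$ an i.i.d. field on $\mathbb Z^d$, both with zero mean and finite variance. Suppose either that $X\preceq\xi$, or that $\xi\preceq X$ and $\sum_l\mathrm EX_0X_l<\infty$. Then the series*

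$$\eta=\sum_{l\in\mathbb Z^d}\mathrm E(X_0X_l\mid\mathcal I) \tag{2.2}$$

*converges absolutely a.s., and $\eta\ge0$. Under* (B1) *and* (B2), *for every real $\theta$,*

$$\mathrm E\big(e^{\mathrm i\theta S_n(X)}\mid\mathcal I\big)\to e^{-\theta^2\eta/2}\quad a.s.$$

*In particular, $(S_n(X),\eta)\Rightarrow(\sqrt\eta\,\mathcal N,\eta)$.*

REMARK 2.2. Theorem 2.2 brings several settings together.

* Associated fields satisfy $X^*\preceq X$, and NA fields satisfy $X\preceq X^*$ (Christofides and Vaggelatou 2004). These are settings of Newman (1980, 1984).
* Martingale differences satisfy $0\preceq X$, by Jensen's inequality applied to one coordinate at a time. This is the setting of Billingsley (1961) and Ibragimov (1963).
* For a stationary point process that is sub-Poisson in the directionally convex sense of Błaszczyszyn and Yogeshwaran (2014), the centered counts in unit cubes satisfy $X\preceq\xi$.

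In the next two theorems, $\eta$ is given by (2.2) with $X=\varepsilon$.

THEOREM 2.3. *Let $\{\varepsilon_i\}$ be a stationary NSD sequence with zero mean and variance $\sigma^2<\infty$. Then $0\le\eta\le\sigma^2$ a.s., and the following hold.*

*(i) Let $B_n$ be the polygonal process with $B_n(k/n)=n^{-1/2}\sum_{i=1}^k\varepsilon_i$. Then $B_n\Rightarrow\sqrt\eta\,B$ in $C[0,1]$, where $B$ is a standard Brownian motion independent of $\eta$. The limit of $B_n(1)$ is normal if and only if $\eta$ is a.s. constant, as it is for every ergodic sequence.*

*(ii) If the sequence is mixing and $\eta>0$, then $S_n(\varepsilon)/\sqrt{\mathrm{Var}\,S_n(\varepsilon)}\Rightarrow\mathcal N$ for all weights satisfying* (B1).

Now fix $t\in(0,1)$. For integers $L\ge1$ let $\kappa_L(l)=(1-|l|/L)^+$, and define

$$\tau_n^2=\sum_{i=1}^nw_{ni}^2,\qquad v_n^2=\sum_{i,j=1}^n\kappa_{L_n}(i-j)\,w_{ni}w_{nj}\,(Y_{ni}-g_n(t))(Y_{nj}-g_n(t)).$$

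The statistic $v_n^2$ is a nonnegative variance estimator of the type of Newey and West (1987).

THEOREM 2.4. *In model (1.1), let the errors be stationary and NSD with zero mean and finite variance. Assume* (A1)–(A3) *and fix $t\in(0,1)$. Then $\tau_n^2$ is of exact order $2^m/n$, and the following hold.*

*(i) Under* (A4), $(g_n(t)-g(t))/\tau_n\Rightarrow\sqrt\eta\,\mathcal N$.

*(ii) Suppose that $\eta>0$ a.s., $L_n\to\infty$ and $L_n^22^m/n\to0$. If* (A4) *holds or the errors are mixing, then*

$$\frac{g_n(t)-g(t)}{v_n}\Rightarrow\mathcal N.$$

REMARK 2.3. Under the conditions of (ii), the usual normal interval based on $v_n$ has asymptotically exact coverage, even when $g_n(t)$ itself is not asymptotically normal. Unlike Ding and Jiang (2023), we assume stationarity, but we need only two moments.

The last result shows that NSD cannot be weakened to NOD.

THEOREM 2.5. *There is a stationary, ergodic, uncorrelated NOD sequence with $\mathrm P(\varepsilon_i=\pm1)=1/2$ such that $n^{-1/2}\sum_{i=1}^n\varepsilon_i$ converges in distribution neither to a normal law nor to a scale mixture of centered normal laws.*

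## 3. Some lemmas

The first lemma is due to Hu (2000); see also Lemmas 3.1 and 3.3 of Ding and Jiang (2023).

LEMMA 3.1. *Let $\{X_i\}$ be NSD. If the functions $f_i$ are nondecreasing, then $\{f_i(X_i)\}$ is NSD. If the $X_i$ have zero mean and $p\ge2$, then*

$$\mathrm E\max_{k\le n}\Big|\sum_{i=1}^kX_i\Big|^p\le C_p\Big\{\sum_{i=1}^n\mathrm E|X_i|^p+\Big(\sum_{i=1}^n\mathrm EX_i^2\Big)^{p/2}\Big\}.$$

For stationary zero mean fields $X\preceq Z$, write

$$Df=\mathrm Ef(Z)-\mathrm Ef(X),\qquad \gamma(l)=D(x_0x_l),\qquad \Delta=\sum_l\gamma(l).$$

LEMMA 3.2. *(i) Suppose that $F$ and the real and imaginary parts of $f$ belong to $\mathcal C$, and that $|\partial_{jk}f|\le\partial_{jk}F$ for all $j,k$. Then $|Df|\le DF$.*

*(ii) We have $\gamma(l)\ge0$ and $\Delta\le\liminf_NN^{-d}\,\mathrm{Var}\sum_{j\in[1,N]^d}Z_j$.*

*Proof.* (i) Choose $\zeta$ with $|\zeta|=1$ and $\zeta Df=|Df|$. Apply the definition of $\preceq$ to $F-\mathrm{Re}(\zeta f)$.

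(ii) The function $x_0x_l$ has nonnegative second derivatives, so $\gamma(l)\ge0$. Moreover,

$$\sum_l\gamma(l)\prod_{r=1}^d\kappa_N(l_r)=N^{-d}D\Big(\sum_{j\in[1,N]^d}x_j\Big)^2\le N^{-d}\,\mathrm{Var}\sum_{j\in[1,N]^d}Z_j.$$

Fatou's lemma finishes the proof. □

In particular, the covariances $r(l)$ of a stationary NSD sequence with variance $\sigma^2$ satisfy

$$r(l)\le0\quad(l\ne0),\qquad \sum_{l\ne0}|r(l)|\le\sigma^2. \tag{3.1}$$

The order $\preceq$ need not survive truncation of the variables, so we truncate the test functions instead.

LEMMA 3.3. *Let $f\in C^2(\mathbb R^q)$ have bounded second derivatives. For each $T\ge1$ there are $C^2$ functions $f_T$, with compact support, and $\psi_T$, with bounded second derivatives, such that*

$$|\partial_{jk}(f-f_T)|\le\partial_{jk}\psi_T,\qquad |f-f_T|+|\psi_T|\le C\|x\|^2I(\|x\|\ge T/C).$$

*Here $C$ depends only on $f$.*

*Proof.* Let $f_T(x)=f(x)\omega(x/T)$, where $\omega$ is smooth, has compact support, and equals $1$ on the unit ball. We have $|f|\le C(1+\|x\|^2)$ and $\|\nabla f\|\le C(1+\|x\|)$. Hence $|f-f_T|$ satisfies the stated bound, and

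$$|\partial_{jk}(f-f_T)|\le C_0I(\|x\|\ge T)$$

with $C_0$ independent of $T$.

The linear forms $\ell_s(x)=x_s+\sum_jx_j$, $1\le s\le q$, have all coefficients at least $1$, and $\sum_s\ell_s(x)^2\ge\|x\|^2$. Choose $\rho\in C^2(\mathbb R)$ with $0\le\rho''\le1$, such that $\rho(u)=0$ for $|u|\le T/(2\sqrt q)$ and $\rho''(u)=1$ for $|u|\ge T/\sqrt q$. Put $\psi_T=C_0\sum_s\rho(\ell_s)$. Then

$$\partial_{jk}\psi_T\ge C_0\sum_s\rho''(\ell_s)\ge C_0I(\|x\|\ge T).$$

The bound on $\psi_T$ follows from $0\le\rho(u)\le u^2I(|u|\ge T/(2\sqrt q))$. □

The next lemma is a standard weighted form of the mean ergodic theorem.

LEMMA 3.4. *Let $W$ be a stationary field, let $f(W)$ be integrable, and let $\sum_j|b_{nj}|\le1$. Suppose either that $\sum_j|b_{n,j+l}-b_{nj}|\to0$ for every $l$, or that $W$ is mixing and $\max_j|b_{nj}|\to0$. Then*

$$\sum_jb_{nj}\{f(\vartheta^jW)-\mathrm E(f(W)\mid\mathcal I)\}\to0\quad\text{in }L^1.$$

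*Under* (B1), *this applies to $b_{nj}=a_{nj}a_{n,j+k}$ and to $b_{nj}=|a_{nj}a_{n,j+k}|$ for each fixed $k$, provided that* (B2) *holds or $W$ is mixing.*

*Proof.* The $L^1$ norm of the sum is at most $2\mathrm E|f(W)|$, so it suffices to treat a dense set of $f$.

In the first case, invariant functions and coboundaries $h\circ\vartheta^l-h$ span a dense subspace. For invariant functions the sum is zero. For a coboundary its norm is at most $\mathrm E|h(W)|\sum_j|b_{n,j-l}-b_{nj}|$.

In the second case take $f$ bounded. For every $L$, the variance of the sum is at most

$$C(2L+1)^d\max_j|b_{nj}|+\sup_{|l|>L}|\mathrm{Cov}(f(W),f(\vartheta^lW))|,$$

where $|l|$ denotes the maximum norm. Let $n\to\infty$ and then $L\to\infty$.

The last assertion follows from the Cauchy–Schwarz inequality. □

We now show that the order passes to ergodic components.

LEMMA 3.5. *Let $X\preceq Z$ be stationary zero mean fields with $\Delta<\infty$. If $Z$ is ergodic, then almost every ergodic component $X^\omega$ of $X$ satisfies $X^\omega\preceq Z$. If $X$ is ergodic, then almost every ergodic component $Z^\omega$ of $Z$ satisfies $X\preceq Z^\omega$.*

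*Proof.* Fix $f\in\mathcal C$ with nonnegative second derivatives, and take $f_T,\psi_T$ from Lemma 3.3. Let $\bar f_N$ and $\bar\psi_N$ be the averages of $f_T\circ\vartheta^l$ and $\psi_T\circ\vartheta^l$ over $l\in[1,N]^d$. The function $\bar f_N$ depends on a set $\Lambda_N$ of at most $CN^d$ coordinates, and

$$\partial_{jk}\bar f_N\ge-\partial_{jk}\bar\psi_N,\qquad \partial_{jk}\bar\psi_N\ge0,\qquad |\partial_j\bar f_N|\le C_TN^{-d}.$$

Let $\chi\in C^2(\mathbb R)$ have $0\le\chi'\le1$ and bounded $\chi''$. For a suitable constant $C_T'$ independent of $N$, the function

$$\chi(\bar f_N)+\bar\psi_N+C_T'N^{-2d}\Big(\sum_{j\in\Lambda_N}x_j\Big)^2$$

has nonnegative second derivatives. Therefore

$$D\chi(\bar f_N)\ge-D\psi_T-CC_T'N^{-d}\Delta.$$

Let $N\to\infty$, using the ergodic theorem, and then let $T\to\infty$. This gives

$$\mathrm E\chi\big(\mathrm E(f(X)\mid\mathcal I)\big)\le \mathrm E\chi\big(\mathrm E(f(Z)\mid\mathcal I)\big).$$

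If $Z$ is ergodic, choose $\chi$ to be zero on $(-\infty,\mathrm Ef(Z)]$ and positive elsewhere. It follows that $\mathrm E(f(X)\mid\mathcal I)\le \mathrm Ef(Z)$ a.s. If $X$ is ergodic, choose $\chi$ to be zero on $[\mathrm Ef(X),\infty)$ and negative elsewhere. It follows that $\mathrm E(f(Z)\mid\mathcal I)\ge \mathrm Ef(X)$ a.s.

It remains to choose one null set for all $f$. Almost every component is square integrable, and it has zero mean, as we see by taking $f=\pm x_0$. So it suffices to consider, for each finite $\Lambda$, the functions on $\mathbb R^\Lambda$ with $f(0)=0$, $\nabla f(0)=0$ and $0\le\partial_{jk}f\le1$. They are bounded by $|\Lambda|\|x\|^2$ and have a countable subset that is dense for locally uniform convergence. Dominated convergence completes the proof. □

The last two lemmas concern the estimator.

LEMMA 3.6. *Assume* (A1)–(A3) *and fix $t\in(0,1)$. Then:*

*(i) $\max_i|w_{ni}|\le C2^m/n$, and $\sum_i|w_{ni}||t_{ni}-t|^q\le C2^{-mq}$ for $q=0,1,2$;*

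*(ii) $c2^m/n\le\tau_n^2\le C2^m/n$ for large $n$, and $\mathrm Eg_n(t)-g(t)=o(\tau_n)$;*

*(iii) the weights $a_{ni}=w_{ni}/\tau_n$, extended by zero, satisfy* (B1), *and under* (A4) *they satisfy* (B2).

*Proof.* By (A2), we have $|E_m(t,s)|\le C2^m(1+2^m|t-s|)^{-4}$ and $\int_{\mathbb R}E_m(t,s)\,ds=1$. Also, $E_m(t,\cdot)$ has Lipschitz constant at most $C2^{2m}$. Since $|t_{ni}-s|\le C/n$ on $A_{ni}$, we obtain (i) and

$$\sum_iw_{ni}=1+O(2^{-3m}).$$

The upper bound for $\tau_n^2$ follows from (i). By (i) with $q=1$, there is a constant $C_1$ such that the weights with $|t_{ni}-t|\le C_12^{-m}$ sum to at least $1/2$ for large $n$. There are at most $Cn2^{-m}$ of them, so the Cauchy–Schwarz inequality gives the lower bound. By (A1) and (i), the bias is $O(2^{-m})$, which is $o(\tau_n)$ by (A3). This proves (ii) and (B1).

Under (A4), uniformly for $2\le i\le n-2$,

$$w_{n(i+1)}-w_{ni}=(|A_{n(i+1)}|-|A_{ni}|)E_m(t,s_{ni})+O(2^{2m}/n^2)=o(2^m/n).$$

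The first two and last two weights are $o(2^m/n)$ because $t$ is an interior point. Hence

$$\sum_i(w_{n(i+1)}-w_{ni})^2\le o(2^m/n)\sum_i|w_{ni}|=o(\tau_n^2),$$

which gives (B2). □

For $d=1$, put $Q_L(x)=\sum_{i,j}\kappa_L(i-j)a_{ni}a_{nj}x_ix_j$. The kernel $\kappa_L$ is positive semidefinite and has sum $L$. Hence $Q_L^{1/2}$ is a seminorm, and

$$Q_L(x)\le L\sum_ia_{ni}^2x_i^2. \tag{3.2}$$

LEMMA 3.7. *Let $\{\varepsilon_i\}$ be stationary and NSD with zero mean and variance $\sigma^2<\infty$. Assume* (B1), *and either* (B2) *or mixing. If $L_n\to\infty$ and $L_n\max_i|a_{ni}|\to0$, then*

$$Q_{L_n}(\varepsilon)-\mathrm E(S_n(\varepsilon)^2\mid\mathcal I)\to0\quad\text{in }L^1.$$

*Proof.* For fixed $L$, Lemma 3.4 gives $Q_L(\varepsilon)-\mathrm E(Q_L(\varepsilon)\mid\mathcal I)\to0$ in $L^1$. By Lemma 3.5, $\mathrm E(\varepsilon_0\varepsilon_l\mid\mathcal I)\le0$ for $l\ne0$. Therefore

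$$\mathrm E\big|\mathrm E(Q_L(\varepsilon)-S_n(\varepsilon)^2\mid\mathcal I)\big|\le\sum_l(1-\kappa_L(l))|r(l)|,$$

which tends to zero as $L\to\infty$ by (3.1). It thus suffices to prove

$$\lim_{L\to\infty}\limsup_n\mathrm E|Q_{L_n}(\varepsilon)-Q_L(\varepsilon)|=0. \tag{3.3}$$

Write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'$ is $(-T)\vee(\varepsilon_i\wedge T)$ minus its mean. Both parts form stationary NSD sequences. By (3.1) and the seminorm property,

$$\mathrm E|Q_L(\varepsilon)-Q_L(\varepsilon')|\le4\sigma(\mathrm{Var}\,\varepsilon_0'')^{1/2}$$

for all $L$ and $n$. This bound vanishes as $T\to\infty$, so in proving (3.3) we may assume $|\varepsilon_i|\le T$.

Let $L_n\ge L$, $H=Q_{L_n}-Q_L$ and $\alpha_n=\max_i|a_{ni}|$. The form $H$ has no diagonal terms, so

$$\mathrm EH(\varepsilon^*)^2\le2\sigma^4L_n\alpha_n^2\to0.$$

On the cube $\{|x_i|\le T\text{ for all }i\}$ we have $|\partial_iH|\le\rho_n|a_{ni}|$, where $\rho_n=2TL_n\alpha_n\to0$. For $\delta>0$, the function

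$$\sqrt{\delta^2+H^2}+\sum_{i\ne j}|a_{ni}a_{nj}|\{1-\kappa_L(i-j)+\rho_n^2/\delta\}x_ix_j$$

therefore has nonnegative mixed derivatives on the cube. Composed with coordinatewise truncation at $\pm T$, it is superadditive. The NSD inequality yields

$$\mathrm E|H(\varepsilon)|\le\delta+\mathrm E|H(\varepsilon^*)|+\sum_{l\ne0}\{1-\kappa_L(l)+\rho_n^2/\delta\}|r(l)|.$$

Letting $n\to\infty$, then $\delta\to0$, and then $L\to\infty$ proves (3.3). □

## 4. Proofs of the main results

*Proof of Theorem 2.1.* We first prove (2.1) with $\Delta_n$ in place of $\Delta$, under the hypotheses of either (i) or (ii). Write $a_j=a_{nj}$ and $u(L)=\sum_{|l|>L}\gamma(l)$. Since $\sum_j|a_ja_{j+l}|\le1$ for every $l$, we have

$$\Delta_n=\sum_{j,k}a_ja_k\gamma(k-j)\in[-\Delta,\Delta].$$

*Step 1. Three quadratic forms.* Fix $L$ and $T$. Let $p$ and $\psi$ be the functions $f_T$ and $\psi_T$ of Lemma 3.3 for $f(x,y)=xy$. Put

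$$b_{jk}=a_ja_kI(|j-k|\le L),\qquad b_{jk}^\pm=2|b_{jk}|\pm b_{jk},$$

so that $|b_{jk}|\le b_{jk}^\pm\le3|b_{jk}|$. Define

$$R_\pm(x)=\sum_{j,k}b_{jk}^\pm\{p(x_j,x_k)-\mathrm EX_jX_k\},\qquad V=\frac{R_+-R_-}2,\qquad G(x)=\sum_{j,k}|b_{jk}|\psi(x_j,x_k).$$

By Lemma 3.3, with the chain rule for the terms in which $j=k$,

$$|\partial_{jk}R_\pm-2b_{jk}^\pm|\le3\partial_{jk}G,\qquad|\partial_{jk}V-2b_{jk}|\le\partial_{jk}G. \tag{4.1}$$

Since $\nabla p$ is bounded,

$$|\partial_jR_\pm|,\ |\partial_jV|\le\delta_n|a_j|,\qquad\text{where }\delta_n=C_{L,T}\max_k|a_k|\to0. \tag{4.2}$$

We take $n$ so large that $\delta_n\le1$.

Write $U\approx U'$ if $\lim_{T\to\infty}\limsup_n\mathrm E|U-U'|=0$ for each fixed $L$. Lemmas 3.3 and 3.4 give

$$G(X)\approx0,\quad G(Z)\approx0,\quad R_\pm(X)\approx0,\quad R_\pm(Z)\approx\sum_{j,k}b_{jk}^\pm\gamma(k-j)\in[0,3\Delta]. \tag{4.3}$$

Consequently,

$$V(X)\approx0,\qquad V(Z)\approx\sum_{j,k}b_{jk}\gamma(k-j), \tag{4.4}$$

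and the last sum differs from $\Delta_n$ by at most $u(L)$.

*Step 2. The test function.* Choose $h\in C^2(\mathbb R)$ with compact support such that $h(v)=e^{\theta^2v/2}$ for $|v|\le3\Delta+1$. Choose $\chi\in C^2(\mathbb R)$ with $0\le\chi'\le1$, such that $\chi=0$ on $[0,3\Delta]$ and $\chi'=1$ outside $(-1,3\Delta+1)$. The constants $K,K_1,K_2$ below depend only on $\theta$, $h$ and $\chi$. In particular, they do not depend on $n$, $L$ or $T$.

If both $R_+$ and $R_-$ lie in $(-1,3\Delta+1)$, then $|V|<3\Delta+1$, and so $2h'(V)=\theta^2h(V)$. Hence, at every point,

$$|2h'(V)-\theta^2h(V)|\le K\{\chi'(R_+)+\chi'(R_-)\}. \tag{4.5}$$

Let $f(x)=e^{\mathrm i\theta S_n(x)}h(V(x))$. With $h$ and its derivatives evaluated at $V$,

$$e^{-\mathrm i\theta S_n}\partial_{jk}f=-\theta^2a_ja_kh+h'\partial_{jk}V+\mathrm i\theta h'(a_j\partial_kV+a_k\partial_jV)+h''\partial_jV\partial_kV.$$

The first two terms on the right add up to

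$$b_{jk}(2h'-\theta^2h)-\theta^2a_ja_kh\,I(|j-k|>L)+h'(\partial_{jk}V-2b_{jk}).$$

So (4.1), (4.2) and (4.5) give

$$|\partial_{jk}f|\le K_1\Big[|b_{jk}|\{\chi'(R_+)+\chi'(R_-)\}+\partial_{jk}G+|a_ja_k|\{I(|j-k|>L)+\delta_n\}\Big]. \tag{4.6}$$

*Step 3. The dominating function.* By (4.1), (4.2) and $b_{jk}^\pm\ge|b_{jk}|$,

$$\begin{aligned}\partial_{jk}\chi(R_\pm)&=\chi'(R_\pm)\partial_{jk}R_\pm+\chi''(R_\pm)\partial_jR_\pm\partial_kR_\pm\\&\ge2|b_{jk}|\chi'(R_\pm)-3\partial_{jk}G-K\delta_n|a_ja_k|.\end{aligned}$$

Together with (4.6), this shows that $|\partial_{jk}f|\le\partial_{jk}F$ for all $j,k$, where

$$F=\frac{K_1}2\{\chi(R_+)+\chi(R_-)\}+K_2\Big[G+\sum_{j,k}|a_ja_k|\{I(|j-k|>L)+\delta_n\}x_jx_k\Big]$$

and $K_2$ is large enough. Both $f$ and $F$ have bounded second derivatives. Lemma 3.2 now gives

$$|Df|\le\frac{K_1}2\{D\chi(R_+)+D\chi(R_-)\}+K_2\{DG+u(L)+\delta_n\Delta\}.$$

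Since $|\chi(v)|\le\mathrm{dist}(v,[0,3\Delta])$, it follows from (4.3) that

$$\limsup_{T\to\infty}\limsup_n|Df|\le K_2u(L). \tag{4.7}$$

*Step 4. Conclusion.* We have $h(0)=1$ and $h(\Delta_n)=e^{\theta^2\Delta_n/2}$. Therefore

$$\big|e^{\theta^2\Delta_n/2}\mathrm Ee^{\mathrm i\theta S_n(Z)}-\mathrm Ee^{\mathrm i\theta S_n(X)}\big|\le|Df|+\|h'\|_\infty\{\mathrm E|V(Z)-\Delta_n|+\mathrm E|V(X)|\}.$$

The left side does not depend on $L$ or $T$. By (4.4) and (4.7), its upper limit is at most $(K_2+\|h'\|_\infty)u(L)$ for every $L$, and hence is zero. Since $\Delta_n$ is bounded, this proves (2.1) with $\Delta_n$, and in particular (ii).

Under (B2),

$$\sum_ja_ja_{j+l}=1-\frac12\sum_j(a_{j+l}-a_j)^2\to1$$

for every $l$. Thus $\Delta_n\to\Delta$, which gives (2.1). The remaining statements of (i) follow from Lévy's continuity theorem and the form of the normal characteristic function. □

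*Proof of Theorem 2.2.* Let $s^2=\mathrm E\xi_0^2$. By the Lindeberg theorem, $S_n(\xi)\Rightarrow s\mathcal N$.

Suppose that $X\preceq\xi$. Then $\Delta\le s^2$ by Lemma 3.2. By Lemma 3.5, almost every ergodic component has zero mean and satisfies $X^\omega\preceq\xi$. The series

$$\Delta^\omega=\sum_l\{\mathrm E\xi_0\xi_l-\mathrm E(X_0X_l\mid\mathcal I)\}$$

has nonnegative terms and expectation $\Delta$, so it is finite a.s. Thus (2.2) converges absolutely and $\eta=s^2-\Delta^\omega$. Theorem 2.1, applied to $X^\omega$ and $\xi$, gives the stated limit of the conditional characteristic function.

If $\xi\preceq X$, then $\Delta<\infty$ by hypothesis. The same argument applies with the roles reversed, and $\eta=s^2+\Delta^\omega$.

In both cases $\eta\ge0$, because characteristic functions are bounded by $1$. Multiplying by $e^{\mathrm i\theta'\eta}$ and taking expectations gives the joint convergence. □

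*Proof of Theorem 2.3.* Theorem 2.2 applies with $\xi=\varepsilon^*$, and its proof shows that $\eta\le\sigma^2$.

(i) A nontrivial linear combination of values of $B_n$ at distinct positive times has the form $\beta_nS_n(\varepsilon)$. Here the weights satisfy (B1) and (B2), and $\beta_n^2$ tends to the variance of the same combination of values of $B$. So the finite-dimensional distributions converge by Theorem 2.2.

For tightness, split $\varepsilon=\varepsilon'+\varepsilon''$ at level $T$ as in Lemma 3.7. Apply Lemma 3.1 to $\varepsilon'$ with $p=4$ and to $\varepsilon''$ with $p=2$. This gives

$$\sup_n\lambda^2\,\mathrm P\Big(\max_{k\le n}\Big|\sum_{i=1}^k\varepsilon_i\Big|\ge\lambda\sqrt n\Big)\le CT^4\lambda^{-2}+C\,\mathrm{Var}\,\varepsilon_0''.$$

Since $T$ is arbitrary, the left side tends to zero as $\lambda\to\infty$. For a stationary sequence this implies tightness (Billingsley 1968, Theorem 8.4).

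Finally, the characteristic function $\mathrm Ee^{-\theta^2\eta/2}$ determines the law of $\eta$. It is therefore that of a normal law exactly when $\eta$ is constant.

(ii) Theorem 2.1(ii) and the Lindeberg theorem give

$$\mathrm Ee^{\mathrm i\theta S_n(\varepsilon)}-e^{-\theta^2\mathrm{Var}\,S_n(\varepsilon)/2}\to0.$$

By (3.1),

$$0<\eta=\sigma^2-\sum_{l\ne0}|r(l)|\le\mathrm{Var}\,S_n(\varepsilon)\le2\sigma^2.$$

The assertion follows by passing to subsequences along which the variance converges. □

*Proof of Theorem 2.4.* Take $a_{ni}=w_{ni}/\tau_n$. Lemma 3.6 gives the order of $\tau_n$ and

$$(g_n(t)-g(t))/\tau_n=S_n(\varepsilon)+o(1). \tag{4.8}$$

Thus (i) follows from Theorem 2.2.

For (ii), note that $v_n^2/\tau_n^2=Q_{L_n}(\varepsilon+e)$, where $e_i=g(t_{ni})-g_n(t)$. Since $a_{ni}^2\le C|w_{ni}|$, it follows from (3.1), (3.2) and Lemma 3.6 that

$$\mathrm EQ_{L_n}(e)\le CL_n\{2^{-2m}+\mathrm E(g_n(t)-g(t))^2\}\le CL_n2^m/n\to0.$$

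Also $L_n\max_i|a_{ni}|\le CL_n(2^m/n)^{1/2}\to0$. The seminorm property and Lemma 3.7 give

$$v_n/\tau_n-\{\mathrm E(S_n(\varepsilon)^2\mid\mathcal I)\}^{1/2}\to0\quad\text{in probability}. \tag{4.9}$$

Under (A4), condition (B2) and the absolute convergence of (2.2) give $\mathrm E(S_n(\varepsilon)^2\mid\mathcal I)\to\eta$ a.s. The result then follows from (4.8), (4.9) and the joint convergence in Theorem 2.2.

If the errors are mixing, then $\mathrm E(S_n(\varepsilon)^2\mid\mathcal I)=\mathrm{Var}\,S_n(\varepsilon)\ge\eta>0$, and we use Theorem 2.3(ii) instead. □

*Proof of Theorem 2.5.* We bias the product of the signs of several block sums at infinitely many scales. This idea comes from the tuplewise independent examples of Bradley and Pruss (2009). The additional task here is to preserve the orthant inequalities.

For $x\in\{-1,1\}^N$, let $s(x)=\sum_ix_i$, and let $H_A=\{x_i=1\text{ for all }i\in A\}$. Call a law $\nu$ on $\{-1,1\}^N$ *admissible* if it has full support, is invariant under $x\mapsto-x$, has uncorrelated coordinates, and satisfies

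$$\nu(H_A)\le2^{-|A|},\qquad \mathrm E_\nu(s\mid H_A)>0\qquad\text{for every }A\ne\emptyset. \tag{4.10}$$

The uniform law on $\{-1,1\}$ is admissible. For a symmetric law, the first inequality in (4.10) is exactly NOD. It implies

$$\mathrm E\exp\Big(\theta\sum_{i\in A}x_i\Big)\le(\cosh\theta)^{|A|}\le e^{|A|\theta^2/2}. \tag{4.11}$$

To see this for $\theta\ge0$, expand the product of the factors $e^{\theta x_i}=e^{-\theta}+2I(x_i=1)\sinh\theta$. Symmetry covers $\theta<0$.

*Step 1. Estimates for a long product.* Let $\nu$ be admissible, let $\mu=\nu^{\otimes M}$ and $J=MN$, and put $U=s/\sqrt J$ on $\{-1,1\}^J$. For $A\subset\{1,\dots,J\}$, set

$$y_A=\mathrm E_\mu(U\mid H_A),\qquad p_A=\mathrm E_\mu(\tanh U\mid H_A),\qquad q_A=\mathrm E_\mu(U\tanh U\mid H_A).$$

We claim that, for all sufficiently large $M$ and all $A$,

$$0\le p_A\le2y_A,\qquad 0\le q_A\le1+3y_A. \tag{4.12}$$

The $M$ blocks remain independent given $H_A$. Each block that meets $A$ contributes to $y_A$ an amount $y\ge\beta/\sqrt J$, where

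$$\beta=\min_{A'\ne\emptyset}\mathrm E_\nu(s\mid H_{A'})>0.$$

Impose the conditioning on these blocks one at a time. Let $F$ have bounded first and second derivatives. By Taylor's formula, each step changes $\mathrm EF(U)$ by $y\,\mathrm EF'(U^\circ)$, up to an error of at most $\|F''\|_\infty N^2/J$. Here $U^\circ$ is the contribution to $U$ of the other blocks at that step. The error is $o(y)$ as $M\to\infty$, uniformly in $A$ and in the step.

We have $|\tanh'|\le1$, $|(u\tanh u)'|\le2$, $p_\emptyset=0$ and $q_\emptyset\le1$. Summing over the steps gives the upper bounds in (4.12). Clearly $q_A\ge0$.

To prove $p_A\ge0$, note that the variances of $U$ and $U^\circ$ are at most $N$ at every step. By Chebyshev's inequality, there is $y_0=y_0(N)$ such that $p_A>0$ whenever $y_A\ge y_0$. If $y_A<y_0$, then each $U^\circ$ has mean in $[0,y_0]$, so $\mathrm E\tanh'(U^\circ)\ge c(N)>0$. For large $M$, every step then increases $\mathrm E\tanh U$. This proves (4.12).

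*Step 2. The next scale.* Let $\nu'$ be the law on $\{-1,1\}^{4J}$ with density

$$1-\frac1{10}\prod_{l=1}^4\tanh U_l$$

relative to $\mu^{\otimes4}$, where $U_l$ is the value of $U$ on the $l$th quarter. This law is symmetric and has full support. Any three quarters are independent with law $\mu$, so the coordinates are uncorrelated.

Let $A$ be nonempty, and write $y_l,p_l,q_l$ for the quantities of Step 1 attached to its part in the $l$th quarter. By (4.12),

$$\nu'(H_A)=\mu^{\otimes4}(H_A)\Big(1-\frac{p_1p_2p_3p_4}{10}\Big)\le2^{-|A|}.$$

With indices taken modulo $4$, we also have $q_l\prod_{k\ne l}p_k\le2y_{l+1}+3y_l$. Hence

$$\int_{H_A}\sum_lU_l\,d\nu'=\mu^{\otimes4}(H_A)\sum_l\Big(y_l-\frac{q_l}{10}\prod_{k\ne l}p_k\Big)\ge\frac12\mu^{\otimes4}(H_A)\sum_ly_l>0.$$

So $\nu'$ is admissible.

*Step 3. A stationary ergodic law.* Starting from $N_1=1$, iterate Step 2 with sufficiently large integers $M_r\to\infty$. This gives admissible laws $\nu_r$ on $N_r$ coordinates, where $J_r=M_rN_r$ and $N_{r+1}=4J_r$.

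Let $P_r$ be the law of a two-sided concatenation of independent $\nu_r$-blocks, shifted uniformly modulo $N_r$. It is stationary, symmetric, uncorrelated and NOD.

Under $P_{r+1}$, a given interval of length $n$ lies inside one quarter of a block, except with probability at most $n/J_r$. Each quarter consists of independent $\nu_r$-blocks. Coupling the shifts modulo $N_r$ shows that the restrictions of $P_r$ and $P_{r+1}$ to the interval are within $n/J_r$ in total variation. Since $J_{r+1}\ge4J_r$, the laws $P_r$ converge to a stationary, symmetric, uncorrelated NOD law $P$, and

$$d_{TV}(P,P_r)\le2n/J_r\quad\text{on intervals of length }n. \tag{4.13}$$

Let $f$ depend on finitely many coordinates, and let $r$ be large. Under $P_r$, given the shift, the sums of $f\circ\vartheta^i$ over successive blocks are $1$-dependent. They have mean $N_r\mathrm E_{P_r}f$ and are bounded by $N_r\|f\|_\infty$. Thus, for $n\ge N_r$,

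$$\mathrm E_{P_r}\Big|\frac1n\sum_{i=1}^nf\circ\vartheta^i-\mathrm E_{P_r}f\Big|\le C\sqrt{N_r/n}.$$

Take $n=\lfloor N_r\sqrt{M_r}\rfloor$ and use (4.13). Along these $n$, the averages converge in $P$-probability to $\mathrm E_Pf$. Hence $P$ is ergodic.

*Step 4. Failure of the limit theorem.* Let $n=2N_{r+1}=8J_r$. Under $P_{r+1}$, given the shift, the interval $[1,n]$ contains a complete block. The other $n/2$ coordinates are independent of that block and satisfy (4.11).

There is an absolute constant $c_0>0$ such that $\tanh(u)\sinh(u/\sqrt8)\ge c_0u^2$ for all $u$. For $\mu=\nu_r^{\otimes M_r}$, symmetry and $\mathrm E_\mu U^2=1$ therefore give $\mathrm E_\mu(e^{U/\sqrt8}\tanh U)\ge c_0$. Also $\mathrm E_\mu e^{U/\sqrt8}\le e^{1/16}$ by (4.11). Hence

$$\mathrm E_{P_{r+1}}\exp\Big(n^{-1/2}\sum_{i=1}^nx_i\Big)\le e^{1/4}\Big(e^{1/4}-\frac{c_0^4}{10}\Big). \tag{4.14}$$

Suppose that the normalized sums converge in distribution under $P$ to a variable $W$. By (4.13), the distance between $P$ and $P_{r+1}$ on $[1,n]$ is at most $4/M_{r+1}$, which tends to zero. So (4.14) and Fatou's lemma give $\mathrm Ee^W<e^{1/2}$.

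The uniform integrability supplied by (4.11) gives $\mathrm EW=0$ and $\mathrm EW^2=1$. If $W$ had the law of $\sqrt\eta\,\mathcal N$ for some variable $\eta\ge0$, then $\mathrm E\eta=1$ and $\mathrm Ee^W=\mathrm Ee^{\eta/2}\ge e^{1/2}$. This is a contradiction. □

## 5. An example

Ding and Jiang (2023) simulate Gaussian errors with a negative correlation at lag one. Making that correlation random shows that the description of the limit in Theorem 2.3 is exact.

Let $\{\xi_i\}$ be i.i.d. standard normal, and let $\{\alpha_i\}$ be an independent stationary sequence with values in $[0,\pi/2]$. Put

$$\varepsilon_i=\xi_i\cos\alpha_i-\xi_{i+1}\sin\alpha_i.$$

Given $\{\alpha_i\}$, this sequence is Gaussian with standard normal marginals and nonpositive correlations. It is therefore conditionally NA (Joag-Dev and Proschan 1983), and hence conditionally NSD. The marginals do not depend on $\{\alpha_i\}$, so averaging the NSD inequality shows that $\{\varepsilon_i\}$ is a stationary NSD sequence. It has moments of all orders, and its covariances vanish beyond lag one.

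Now take $\alpha_i=\alpha$ for all $i$, where $\alpha$ is a random variable in $[0,\pi/4]$. Then

$$\eta=1-\sin2\alpha,$$

which can have any prescribed law on $[0,1]$. Together with Theorem 2.3, this shows that the limit laws of $n^{-1/2}\sum_{i=1}^n\varepsilon_i$, over all stationary NSD sequences with zero mean and unit variance, are exactly the laws of $\sqrt\eta\,\mathcal N$ with $0\le\eta\le1$.

Suppose that $\alpha$ is not constant and that $\alpha<\pi/4$ a.s. Under (A1)–(A4), Theorem 2.4 shows that $(g_n(t)-g(t))/\tau_n$ has a nonnormal limit. With $L_n$ chosen as in that theorem, the studentized estimator is nevertheless asymptotically standard normal.
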